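# A DICHOTOMY FOR ZONING CONSTRAINTS IN THE MULTIFACILITY MINIMAX LOCATION PROBLEM WITH RECTILINEAR DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract** Each new facility is required to lie in its own zone, a compact polygonal set which need not be convex or connected. Assuming P ≠ NP, we determine all families of shapes whose translates can serve as zones without destroying polynomial solvability. In coordinates turned by 45°, the shapes must all be closed under the same one of five operations: the coordinatewise median, or a maximum or minimum in each coordinate. For these families we give a strongly polynomial algorithm. For every other family feasibility is NP-complete, even with four old facilities. If all new facilities share one fixed zone and no bounds are put on distances, then constant factor approximation takes polynomial time when the zone has no hole and is NP-hard when it has one.

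## 1. Introduction

Suppose that $m$ old facilities stand in the plane and that sites are sought for $n$ new ones. Let $D_{ij}$ be the rectilinear distance between old facility $i$ and new facility $j$, and $D'_{jk}$ that between new facilities $j$ and $k$. Our problem, called (P1), is to minimize

$$\max\{w_{ij}D_{ij}+g_{ij}\ \text{ for all } i,j,\quad v_{jk}D'_{jk}+h_{jk}\ \text{ for all } j<k\}\tag{1.1}$$

subject to

$$D_{ij}\le d_{ij},\qquad D'_{jk}\le c_{jk},\tag{1.2}$$

$$\text{new facility } j \text{ lies in } Z_j .\tag{1.3}$$

The weights, fixed costs and bounds are nonnegative rationals, and a bound may be $+\infty$. Each *zone* $Z_j$ is a *polygonal set*, that is, a nonempty finite union of closed triangles with rational vertices. Segments and points count as triangles. A zone may thus be a district, a few stretches of road, or a list of candidate sites. Zones restrict building but not travel.

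Without (1.3) the problem is well understood. Dearing and Francis [4] treated it by network methods when $h_{jk}=0$, and Ichimori [10] solved it in time $O(n\max(m\log m,n^3))$ by parametric shortest paths. For tree networks see [5]. The planar methods rest on the coordinates

$$s=x+y,\qquad t=x-y,$$

in which the distance becomes $\|(s,t)\|=\max(|s|,|t|)$ and the problem splits into two problems on a line. A zone ties the two halves together again. Location with forbidden regions has been studied by Hamacher and Nickel [7], and Maier and Hamacher [14] showed the multifacility minisum version to be APX-hard.

This paper asks which shapes of zones keep (P1) easy. We use the coordinates $(s,t)$ throughout and consider five operations on points. The *median* takes the coordinatewise median of three points. The four *corner operations* (max, max), (max, min), (min, max) and (min, min) act on two points, the first entry on $s$ and the second on $t$.

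Let $\mathcal K$ be any family of polygonal sets, and let the zones be rational translates of its members. We show that (P1) is solvable in strongly polynomial time if one of the five operations preserves every member of $\mathcal K$, and is NP-hard otherwise. For example, translates of a single L formed by two streets parallel to the $x$- and $y$-axes make (P1) NP-hard, whereas the same L turned by 45° is harmless.

The closest earlier work is in constraint satisfaction. The three kinds of operation are familiar from Schaefer's Boolean dichotomy [18], and on finite ordered domains each gives a polynomial algorithm [11, 12]. Over the rationals, Bodirsky and Mamino [2] decide median-closed piecewise linear constraints in strongly polynomial time. This covers the feasibility question in our median case. They also show that adding any other piecewise linear relation to *all* median-closed ones gives NP-hardness, and they note that a polynomial algorithm for general max-closed constraints would solve mean payoff games.

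These results do not classify (P1), for two reasons.

(i) The corner operations admit continuous nonconvex zones which are not median-closed, so another algorithm is needed.

(ii) A hardness proof may use only the given shapes, unscaled, and *upper* bounds on distances. It cannot even impose a general difference constraint directly.

We also consider one fixed zone shared by all new facilities, with (1.2) omitted. Unless P = NP, a polynomial time constant factor approximation exists exactly when the zone has no hole. We do not classify exact solvability for a common zone.

Section 2 gives the algorithms and Section 3 proves the remaining families hard. Section 4 treats the common zone, and Section 5 contains a numerical example.

## 2. Reduction of (P1) and Solution Procedure

Regard each old facility as a facility whose zone is one point. Such a zone is closed under all five operations. Let $T$ be the total number of triangles in all $m+n$ zones, and list the coordinates of all facilities as $z_1,z_2,\dots$. For a coordinate $p$, let $p'$ be the other coordinate of the same facility.

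Let $\underline\lambda$ be the largest fixed cost. As in [10], a placement satisfies (1.2) and has cost at most $\lambda$ exactly when $\lambda\ge\underline\lambda$ and

$$z_q\ge z_p-\frac{\lambda-h}{v},\qquad z_q\ge z_p-c .\tag{2.1}$$

Here $(p,q)$ runs over the ordered pairs of like coordinates of two facilities, not both old, and $v,h,c$ are the weight, fixed cost and bound of that pair. The first inequality is omitted if $v=0$ and the second if $c=\infty$.

Let $\psi_p^-(\xi)$ and $\psi_p^+(\xi)$ be the least and greatest values of $z_{p'}$ over the points of the zone with $z_p=\xi$. If there is no such point, they are $+\infty$ and $-\infty$. Since zones are compact, $\psi_p^-$ and $-\psi_p^+$ are lower semicontinuous. They are piecewise linear, with breaking points only at vertices and crossings of edges. Hence they have $O(T^2)$ breaking points in all.

**Lemma 2.1.** (a) A point lies in a zone closed under (max, max) if and only if $z_{p'}\ge\psi_p^-(z_p)$ for both coordinates $p$.

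(b) A point lies in a median-closed zone if and only if $\psi_p^-(z_p)\le z_{p'}\le\psi_p^+(z_p)$ for both coordinates $p$.

Proof: Necessity is clear. In (a), the point $(s,t)$ is the maximum of $(s,\psi_s^-(s))$ and $(\psi_t^-(t),t)$. In (b), it is the median of $(s,\psi_s^-(s))$, $(s,\psi_s^+(s))$ and $(\psi_t^-(t),t)$. Q.E.D.

Consider now the following problem in $N$ variables, each ranging over a compact interval.

(P2) Minimize $\lambda\ge\underline\lambda$ subject to $E$ *demands*, each of the form

$$z_q\ge\psi(z_p)\qquad\text{or}\qquad z_q\ge z_p-\gamma\lambda-\kappa .$$

Here $\gamma\ge0$, and $\psi$ is lower semicontinuous and piecewise linear, with the value $+\infty$ allowed. It need not be monotone or convex. We call $p$ the *owner* of the demand.

Reflections of the axes turn any corner operation into (max, max). By Lemma 2.1(a), (P1) is therefore an instance of (P2) whenever one corner operation preserves all zones.

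We use the following known result. A linear program which minimizes $\lambda$, and in which every constraint has at most two variables besides $\lambda$, is solvable in strongly polynomial time. This is the parametric extension [3, 16] of Megiddo's algorithm [15]. Every linear program below has this form.

Partition the range of each $z_p$ into *pieces*. These are intervals of any type, possibly single points, on which each $\psi$ owned by $p$ is affine or identically $+\infty$. Discard the pieces on which some $\psi$ is infinite, and let $M$ be the number remaining.

Select one piece for each $p$, with closure $[\sigma_p,\tau_p]$. Let $L$ be the linear program with the bounds $\lambda\ge\underline\lambda$ and $\sigma_p\le z_p\le\tau_p$, and with every demand replaced by its affine form on the selected piece. By lower semicontinuity, every solution of $L$ is a solution of (P2).

Let $\mu$ be the best value found so far, initially $\infty$. A solution with $\lambda<\mu$ is called *good*, and so is a system having such a solution. Goodness of a linear system is tested by one linear program. The algorithm maintains the following property.

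(2.2) In every good solution $u$ of (P2), each $u_p$ lies in the selected piece or in a lower one.

Consequently $u_p\le\tau_p$, and $u_p>\sigma_p$ implies that $u_p$ lies in the selected piece. A demand of $L$ is called *rising* if its slope in its owner's variable is nonnegative, and *falling* otherwise. When good solutions are combined below, we give the result the largest of their values of $\lambda$. This only weakens the demands.

**Lemma 2.2.** Assume (2.2). Let $u$ be a good solution of (P2), let $y$ satisfy the bounds of $L$ with $\lambda<\mu$, and put $z=\max(u,y)$. Then $z$ satisfies the bounds of $L$. It satisfies a demand of $L$ owned by $p$ in each of these cases:

(i) $u_p$ lies in the selected piece and $u_p\ge y_p$;

(ii) $u_p$ lies in the selected piece and the demand is falling;

(iii) $y$ satisfies the demand.

Proof: The bounds hold since $u_p\le\tau_p$. Write the demand as $z_q\ge\ell(z_p)$. In (i) and (ii) we have $z_q\ge u_q\ge\ell(u_p)\ge\ell(z_p)$. In (iii), if $z_p=y_p$ then $z_q\ge y_q\ge\ell(z_p)$. Otherwise $u_p>y_p\ge\sigma_p$, and (i) applies. Q.E.D.

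**Lemma 2.3.** Assume that (2.2) holds, that $\mu>\underline\lambda$, and that $L$ is not good. By solving $O(N^2+E)$ linear programs one can find $p$ such that no good solution $u$ of (P2) has $u_p$ in the selected piece.

Proof: For a set $R$ of variables, let $A(R)$ consist of the bounds of $L$ and the rising demands owned by members of $R$. Let $A$ be this system for the set of all variables. The solutions of $A(R)$ are closed under coordinatewise maximum and minimum.

*Case 1: $A$ is good.* Suppose that $A$ stays good when any single falling demand is added. A falling demand remains satisfied when variables increase, so the maximum of the corresponding solutions would show that $L$ is good.

Hence there is a falling demand whose addition makes $A$ not good. Let $p$ be its owner, and let $y$ be a good solution of $A$. If a good $u$ had $u_p$ in the selected piece, then $\max(u,y)$ would satisfy $A$ and this demand by Lemma 2.2(ii) and (iii). This is a contradiction.

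*Case 2: $A$ is not good.* Start with $R=\emptyset$, for which $A(R)$ is good. Call $q\notin R$ *forced* if $A(R)$ together with $z_q=\sigma_q$ is not good. While $A(R)$ is good, add a forced variable to $R$ if there is one. Otherwise add an arbitrary variable and call it a *seed*. The first variable added is a seed. We claim that the last seed $p$ has the required property.

Let $R'$ be the set just before $p$ was added. No variable was then forced. By taking a minimum of solutions we obtain a good solution $y$ of $A(R')$ with $y_q=\sigma_q$ for all $q\notin R'$.

Suppose that a good $u$ has $u_p$ in the selected piece, and put $z=\max(u,y)$. By Lemma 2.2(i) and (iii), $z$ is a good solution of $A(R'\cup\{p\})$. Assume inductively that $z$ solves the current $A(R)$, and let $q$ be added next. Since $q$ is forced, $z_q>\sigma_q=y_q$. Thus $u_q>\sigma_q$, and Lemma 2.2(i) shows that $z$ solves $A(R\cup\{q\})$. Hence the final $A(R)$ is good, a contradiction. Q.E.D.

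**Algorithm 1, for (P2)**

S1. Put $\mu=\infty$ and select the highest piece of every variable. If some variable has no piece, stop.

S2. Solve $L$. If its value is less than $\mu$, record the solution and update $\mu$. If $\mu=\underline\lambda$, stop.

S3. Find $p$ by Lemma 2.3. If its selected piece is its lowest, stop. Otherwise select its next lower piece and go to S2.

**Theorem 2.1.** Algorithm 1 finds an optimum of (P2), or shows it infeasible, by solving $O(M(N^2+E))$ linear programs.

Proof: Property (2.2) holds after S1 and survives a decrease of $\mu$. After S2 the system $L$ is not good, so Lemma 2.3 applies and S3 preserves (2.2). At each stop no good solution exists. No piece is selected twice, so there are at most $M$ rounds. Q.E.D.

Next let all zones be median-closed. We reduce this case to (P2) by doubling the variables, a device used for linear systems in [9]. Lemma 2.4 below is a continuous form of the principle behind the 2-satisfiability algorithm of [6].

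Let $\lambda^*$ be the optimal value of (P1). For a product $I$ of compact intervals $I_p$, let $\lambda^*(I)$ be the optimal value under the extra constraint $z\in I$. Infeasible problems have value $\infty$. Let $\rho(I)$ be the value of the following relaxation.

(P3) Minimize $\lambda\ge\underline\lambda$ over $l,u\in I$ with $l\le u$, where both $l$ and $u$ satisfy (2.1), and

$$u_{p'}\ge\psi_p^-(\xi),\qquad l_{p'}\le\psi_p^+(\xi)\qquad\text{for all } p \text{ and } \xi\in\{l_p,u_p\}.$$

In the variables $u_p$ and $-l_p$, this is an instance of (P2).

**Lemma 2.4.** $\lambda^*(I)=\max(\lambda^*,\rho(I))$.

Proof: A solution $z\in I$ of (P1) gives the solution $l=u=z$ of (P3). This proves "$\ge$".

Conversely, let $z$ solve (P1) and let $(l,u)$ solve (P3), both with parameter $\lambda$. Let $z'\in I$ be the coordinatewise median of $l,u,z$. The median of three numbers changes by no more than the largest change of an argument, so $z'$ satisfies (2.1).

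Consider one facility, with coordinates indexed by $s,t$ and with zone $Z$. If $z'$ agrees with $z$ there, it lies in $Z$. Otherwise we may assume by symmetry that $z'_s=u_s<z_s$. Put $t^\pm=\psi_s^\pm(u_s)$. These numbers are finite, and $t^-\le u_t$.

Suppose that $z'_t<t^-$. Then $z'_t<u_t$, so $z'_t=\max(l_t,z_t)$. Since $u_s\ge\psi_t^-(l_t)$, the zone contains a point $(\xi,l_t)$ with $\xi\le u_s$. The median of $(\xi,l_t)$, $(z_s,z_t)$ and $(u_s,t^-)$ is $(u_s,z'_t)$. This point lies in $Z$, contrary to the definition of $t^-$. Hence $z'_t\ge t^-$, and likewise $z'_t\le t^+$.

Finally, $z'_t$ is one of $l_t,u_t,z_t$, so it is the second coordinate of some point of $Z$. The median of that point and the points $(u_s,t^\pm)$ is $(z'_s,z'_t)$, which therefore lies in $Z$. Q.E.D.

**Algorithm 2, for median-closed zones**

S1. Let $I_p$ be the smallest interval containing the projection of the zone on coordinate $p$. For each $p$ in turn, unless $I_p$ is a point, replace it by a closed interval between consecutive breaking points of $\psi_p^\pm$. Choose the interval minimizing $\rho(I)$.

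S2. Replace each $\psi_p^\pm$ by its affine form on the relative interior of $I_p$. If all these forms are finite, minimize $\lambda\ge\underline\lambda$ over $I$ subject to (2.1) and the inequalities of Lemma 2.1(b). Keep the best solution found so far.

S3. If $I$ is a point, stop. Otherwise shrink one nondegenerate $I_p$ to one of its endpoints, choosing the variable and endpoint that minimize $\rho(I)$. Go to S2.

**Theorem 2.2.** If one of the five operations preserves all zones, then (P1) is solvable in strongly polynomial time. For a corner operation $O(T^2(m+n)^2)$ linear programs suffice, and for the median $O(T^4(m+n)^2)$.

Proof: We have $N=O(m+n)$, $E=O(N^2)$ and $M=O(T^2)$. Theorem 2.1 thus settles the corner operations.

For the median, all solutions kept in S2 are feasible by semicontinuity. Assume $\lambda^*<\infty$. Suppose that $I$ contains an optimum and that one of the available replacements retains it. That replacement has $\rho\le\lambda^*$, and hence so has the chosen one. By Lemma 2.4 the new $I$ again contains an optimum.

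It follows that $I$ contains an optimum after S1. If this optimum lies in the relative interior of $I$, then S2 finds the value $\lambda^*$. If not, some choice in S3 retains it, so the next $I$ contains an optimum. A point is its own relative interior, so $\lambda^*$ is eventually found.

Algorithm 1 is called $O(T^2+N^2)=O(T^2)$ times. The coefficients of every linear program come directly from the input, and optimal values are only compared. Thus the numbers do not grow. Q.E.D.

**Remark 2.1.** A facility without a zone may be given a box, with sides parallel to the $s$- and $t$-axes, which contains all other zones. Such a box is closed under all five operations, and projection onto it increases no distance. The bounds above are much larger than that of [10], and we have not tried to reduce them.

## 3. Remaining Cases

Assume now that none of the five operations preserves all members of $\mathcal K$. Fix a violating member for each operation, and let $K_0$ be the one for the median. The violating points may be taken rational, since the sets are defined by rational inequalities. Let $\Delta$ be a rational bound on the norms of the points of these five sets.

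A *box* is a product of two closed intervals with rational ends. A *part* is a nonempty intersection of one of the five sets with a box. A *direction* is one of the vectors $\pm(1,0),\pm(0,1)$.

The next three lemmas provide a Boolean variable, a means of turning a constraint through a right angle, and a clause.

**Lemma 3.1.** Some part projects onto exactly two points of one coordinate axis.

Proof: Take three points of $K_0$ whose median is not in $K_0$. After a translation and reflections, the median is the origin, and the points are $(0,b)$, $Q=(a,0)$ and $P$, with $a,b>0$ and $P\le(0,0)$.

If $K_0$ contains a point $(0,b')$ with $b'<0$, then the $t$-projection of $K_0\cap(\{0\}\times[b',b])$ misses $0$ and is not an interval. Otherwise the $s$-projection of the intersection of $K_0$ with the box spanned by $P$ and $Q$ misses $0$ and is not an interval. In either case, narrow the box to the closure of a gap in the projection. Q.E.D.

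Our assumptions are symmetric in $s$ and $t$. We may therefore suppose that a part $W_0$ has the $s$-projection $\{\alpha,\beta\}$, with $\alpha<\beta$.

**Lemma 3.2.** Let $e,f$ be perpendicular directions and let $\delta>0$ be rational. There are a part $W$ and a rational $\eta\ge-\Delta$ such that

$$\varphi(\xi)=\max\{f\cdot X: X\in W,\ e\cdot X\le\xi\}$$

is defined at $\eta$ and satisfies $\varphi(\eta+\delta)>\varphi(\eta)$.

Proof: One corner operation minimizes $e\cdot X$ and maximizes $f\cdot X$. It takes two points $P,Q$ of one of our sets $K$ to a point outside $K$. The result is neither $P$ nor $Q$, so we may name them with $e\cdot Q<e\cdot P$ and $f\cdot Q<f\cdot P$.

Let $W$ be the intersection of $K$ with the box spanned by $P$ and $Q$. The missing corner gives $\varphi(e\cdot Q)<f\cdot P=\varphi(e\cdot P)$. Hence some $\eta=e\cdot Q+i\delta$, with $i$ a nonnegative integer, will do. Q.E.D.

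**Lemma 3.3.** Let $\delta>0$ be rational. There are rationals $\eta_e\ge-\Delta$ and a partition of the directions into classes $E_1,E_2,E_3$ with the following properties. The box $\{X:e\cdot X\le\eta_e\text{ for all }e\}$ misses $K_0$. For each $i$, it meets $K_0$ once the numbers $\eta_e$ with $e\in E_i$ are increased by $\delta$.

Proof: Let $P_1,P_2,P_3\in K_0$ have median $O\notin K_0$. For each $e$, at most one $i$ satisfies $e\cdot P_i>e\cdot O$. Put $e$ in that class $E_i$, or in any class if there is no such $i$. For a vector $\nu$ of three nonnegative integers let

$$B(\nu)=\{X: e\cdot X\le e\cdot O+\nu_i\delta\ \text{ for } e\in E_i,\ i=1,2,3\}.$$

Then $B(0)=\{O\}$ misses $K_0$, while $B(\nu)$ contains $P_i$ whenever $\nu_i$ is large. Hence there is a maximal $\nu$ for which $B(\nu)$ misses $K_0$. This box has the required properties. Q.E.D.

**Theorem 3.1.** If none of the five operations preserves all members of $\mathcal K$, then feasibility of (P1), with translates of members of $\mathcal K$ as zones, is NP-complete. This holds even if $m=4$ and all zones and numbers come from a finite set depending only on $\mathcal K$.

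Proof: For membership in NP, guess a triangle for each facility and solve a linear program. For hardness we reduce from 3-satisfiability.

*Placement.* Each new facility has a *base* in $4\Delta\{-2,\dots,2\}^2$. Its zone is one of the five sets translated by the base, so all zones lie within distance $9\Delta$ of the origin.

Put an old facility at $-18\Delta e$ for each direction $e$. Its distance from a point $P$ of any zone is $18\Delta+e\cdot P$. The bounds $d_{ij}$ can therefore confine each new facility to a translated part. From now on, positions are measured relative to bases.

Suppose that the base of $X$ is that of $Y$ plus $4k\Delta e$, where $k\ge1$. The distance between the two facilities is then $4k\Delta+e\cdot(X-Y)$, because this number is at least $2\Delta$ and the other coordinates differ by at most $2\Delta$. For $\eta\ge-\Delta$ and $\theta\le\Delta$, the positive bound $c=4k\Delta+\eta-\theta$ thus says exactly that

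$$e\cdot X\le\eta+(e\cdot Y-\theta).\tag{3.1}$$

*Variables.* Each Boolean variable receives a facility in $W_0$, based at the origin. The variable is read as true when $s=\beta$. For each truth assignment we shall also define a *standard* placement, in which these facilities represent that assignment.

Say that a facility $Y$ *carries* a literal with data $(e,\theta,\delta)$, where $\delta>0$, if two conditions hold.

(a) In every feasible placement in which the literal is false, $e\cdot Y\le\theta$.

(b) In the standard placement, $e\cdot Y=\theta$ if the literal is false and $e\cdot Y=\theta+\delta$ if it is true.

The facility of a variable carries the positive literal with data $((1,0),\alpha,\beta-\alpha)$. It carries the negative literal with data $((-1,0),-\beta,\beta-\alpha)$.

*Turns.* Let $Y$ carry a literal with data $(e,\theta,\delta)$, and let $f$ be perpendicular to $e$. Take $W$ and $\eta$ from Lemma 3.2. Add a facility $X$ in $W$, based further along the direction $e$, and impose (3.1). In the standard placement let $X$ maximize $f\cdot X$ over $W$ subject to (3.1). Then $X$ carries the literal with data

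$$(f,\ \varphi(\eta),\ \varphi(\eta+\delta)-\varphi(\eta)).$$

Apply this step at the intermediate vertices of the following routes, given in units of $4\Delta$:

$$\begin{aligned}
&(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0),\\
&(0,0)\to(1,0)\to(1,-1)\to(0,-1)\to(0,0),\\
&(0,0)\to(1,0)\to(1,1)\to(-1,1)\to(-1,0)\to(0,0),\\
&(0,0)\to(1,0)\to(1,1)\to(2,1)\to(2,0)\to(0,0).
\end{aligned}$$

Use these routes for positive literals and their negatives for negative literals. The four routes return to the origin in the four different directions. Hence, for every literal and every direction $e$, some facility based on the ray from the origin in direction $-e$ carries the literal in direction $e$. The same eight routes and data serve for all variables.

*Clauses.* Apply Lemma 3.3 with the smallest of the eight final values of $\delta$. Each clause receives a facility $X$ with zone $K_0$, based at the origin. For each $e\in E_i$, impose (3.1) with $\eta=\eta_e$ between $X$ and the final carrier, in direction $e$, of the $i$-th literal of the clause. All bounds not mentioned are infinite.

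If all three literals are false in a feasible placement, then (a) puts $X$ in a box missing $K_0$, which is impossible. Conversely, take the standard placement of a satisfying assignment. By (b) and Lemma 3.3, every clause facility has an admissible position. Thus the instance is feasible exactly when the formula is satisfiable. Q.E.D.

**Remark 3.1.** All finite bounds in the proof are positive, so hardness persists without (1.2). Give weight zero to the pairs without a bound. Replace each bound $c$ by the weight $1/c$ and ask whether $\lambda^*\le1$. Alternatively, replace it by weight 1 and fixed cost $C-c$, with $C$ large, and ask whether $\lambda^*\le C$. The second form has 0–1 weights, as in the special case of [10].

**Remark 3.2.** The following examples are written in the coordinates $(s,t)$.

- Convex polygons are median-closed [2]. So is a cross of two segments parallel to the $s$- and $t$-axes, or an L contained in such a cross.
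- The street corner $\{(r,\pm r):0\le r\le1\}$ is hard by itself. Its three vertices have median $(1,0)$, and each corner operation takes some two of them to $(1,0)$, $(0,1)$ or $(0,-1)$.
- The set $([0,2]\times\{0\})\cup(\{0,2\}\times[0,1])$ is preserved only by (max, min) and (min, min). Its reflection in the $s$-axis is preserved only by the other two corner operations. Either shape alone is easy, and the two together are hard.

## 4. Special Case of a Common Zone

In this section all $Z_j$ equal one fixed polygonal set $K$, and (1.2) is omitted. The problem is then always feasible. A *hole* of $K$ is a bounded component of its complement.

**Lemma 4.1.** A connected polygonal set $K$ without holes is the image of a Lipschitz, piecewise linear map of the plane which has rational coefficients and fixes $K$ pointwise.

Proof: Project the plane onto a box containing $K$ in its interior. Triangulate the box with rational vertices so that $K$ is a subcomplex.

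Since the complement of $K$ is connected, the triangles outside $K$ can be removed one at a time, each through an edge which is not in $K$ and belongs to no other remaining triangle. At each removal, retract the triangle onto its other two edges. What remains is contractible and consists of $K$ and some edges. As $K$ is connected, these edges form trees, each attached to $K$ at one point. Retract these trees too. All the maps are piecewise linear with finitely many pieces, and so is their composition. Q.E.D.

**Theorem 4.1.** If $K$ has no hole, then a placement of cost at most $C\lambda^*$ can be found in polynomial time, where $C$ depends only on $K$.

Proof: No component of $K$ has a hole. Let $C_0\ge1$ be a Lipschitz constant for the retractions of Lemma 4.1 onto the components. Let $r$ be the least distance between two components, and let $D$ be the diameter of $K$.

Let $S$ be the set of pairs of new facilities with $v_{jk}r+h_{jk}>\lambda^*$. Sorting these numbers leaves $O(n^2)$ candidates for $S$. We try them all and return the best placement. If $K$ is connected, let $S$ consist of all pairs instead.

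Call a connected component of the graph $S$ on the new facilities a *cluster*. For each cluster, solve the problem without zones by [10], retaining only its pairs in $S$ and its pairs with old facilities. Retract the solution $(X_j)$ onto each component of $K$ in turn, and keep the cheapest result.

Let $(X_j^*)$ be an optimum of (P1). By the definition of $S$, it puts each cluster in a single component. Let $\Phi$ be the retraction onto that component. The retained costs of $(X_j)$ are at most $\lambda^*$, so a pair in $S$ costs at most $C_0\lambda^*$ after $\Phi$ is applied. For an old facility at $P$, the equality $\Phi(X_j^*)=X_j^*$ gives

$$\|\Phi(X_j)-P\|\le C_0\|X_j-P\|+(C_0+1)\|X_j^*-P\| .$$

This pair therefore costs at most $(2C_0+1)\lambda^*$. Finally, a pair of new facilities outside $S$ costs at most $v_{jk}D+h_{jk}\le\max(1,D/r)\lambda^*$, wherever the two are placed in $K$. Q.E.D.

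For the converse we adapt the winding number method which Krokhin, Opršal, Wrochna and Živný [13] developed for promise graph colouring. A related approximation problem, retracting a graph to a cycle, is studied in [8].

We use the hardness of *label cover* [1, 17]. An instance is a bipartite graph with a map $\pi_{ab}:\{1,\dots,q\}\to\{1,\dots,q\}$ on each edge $(a,b)$. A labelling $\sigma$ satisfies the edge if $\pi_{ab}(\sigma(a))=\sigma(b)$. For every $\varepsilon>0$ there is a $q$ for which it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies more than a fraction $\varepsilon$ of the edges.

**Theorem 4.2.** If $K$ has a hole, then for every constant $C$ it is NP-hard to approximate $\lambda^*$ within the factor $C$. This holds even with 0–1 weights and no fixed costs.

Proof: The boundary of the hole contains a closed polygon with nonzero winding number about some point $O\notin K$. Let $\ell$ be its length and let $r$ be the distance from $O$ to $K$. Choose an integer $N$ with $C\ell/N<r/2$, where we may assume $C\ge1$. Put old facilities $P_i$, $i\in\mathbb Z_N$, at equal steps along the polygon. The polygon $(P_i)$ still has nonzero winding number about $O$.

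Take a label cover instance with $\varepsilon<1/N$. Create a new facility $X_a(\nu)$ for each vertex $a$ and each $\nu\in\mathbb Z_N^q$. Give weight 1 to the following pairs and weight 0 to all others:

(i) $X_a(\nu)$ and $X_a(\nu')$, where $\nu-\nu'\in\{-1,0,1\}^q$;

(ii) $X_a(i,\dots,i)$ and $P_i$;

(iii) $X_b(\nu)$ and $X_a(\nu\circ\pi_{ab})$, for each edge $(a,b)$.

As $N$ and $q$ are constants, this takes polynomial time. If $\sigma$ satisfies every edge, put $X_a(\nu)=P_{\nu_{\sigma(a)}}$. This shows that $\lambda^*\le\ell/N$.

Suppose conversely that some placement has cost less than $r/2$. By (i), multilinear interpolation extends $X_a$ to a continuous map of the torus $\mathbb R^q/N\mathbb Z^q$ which avoids $O$. Winding number is additive on loops. Hence there is $\omega_a\in\mathbb Z^q$ such that, for every $\zeta\in\{-1,0,1\}^q$, the polygon $(X_a(i\zeta))_{i\in\mathbb Z_N}$ winds $\omega_a\cdot\zeta$ times about $O$.

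This polygon has $N$ sides, so taking $\zeta$ to be the sign vector of $\omega_a$ gives $\sum_k|\omega_{a,k}|\le N$. Two such polygons whose corresponding vertices are less than $r/2$ apart have equal winding numbers, since the straight homotopy between them avoids $O$. By (ii) and (iii), therefore,

$$\sum_k\omega_{a,k}\ne0,\qquad \omega_{b,k}=\sum_{k':\,\pi_{ab}(k')=k}\omega_{a,k'} .$$

Thus each $\omega_a$ has a nonempty support of size at most $N$. Moreover, every label in the support of $\omega_b$ has a preimage in that of $\omega_a$. Choose labels independently and uniformly from the supports. Each edge is then satisfied with probability at least $1/N$, so some labelling satisfies more than a fraction $\varepsilon$ of the edges.

The two kinds of instance consequently give $\lambda^*\le\ell/N$ and $\lambda^*\ge r/2>C\ell/N$, respectively. Q.E.D.

## 5. Numerical Example

Let $m=n=2$, with old facilities at $(1,0)$ and $(3,1)$ in the coordinates $(s,t)$. Let $w_{11}=w_{22}=v_{12}=1$, let the other weights and all fixed costs be zero, and omit (1.2). The zones are

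$$Z_1=([0,4]\times\{4\})\cup(\{0,4\}\times[0,4]),\qquad Z_2=\{(r,r):0\le r\le4\}.$$

Both are closed under (max, max), but $Z_1$ is not median-closed. All four variables range over $[0,4]$, and Lemma 2.1(a) gives the demands

$$t_1\ge\begin{cases}0 & s_1\in\{0,4\}\\ 4 & 0<s_1<4,\end{cases}\qquad s_1\ge0,\qquad t_2\ge s_2,\qquad s_2\ge t_2 .$$

Only $s_1$ needs more than one piece. Algorithm 1 proceeds as follows.

| Piece of $s_1$ | Binding conditions | Value of $L$ | $\mu$ |
|---|---|---|---|
| $\{4\}$ | $s_1-1\le\lambda$ | $3$ | $3$ |
| $(0,4)$ | $4\le t_1\le\lambda$ | $4$ | $3$ |
| $\{0\}$ | $s_2\le\lambda,\ 3-s_2\le\lambda$ | $3/2$ | $3/2$ |

In the first two rounds S3 must return $s_1$, since a good solution exists and every other variable has a single piece. In the third round it stops. The values $3,4,3/2$ show that the search cannot end at the first deterioration.

Hence $\lambda^*=3/2$, attained at $(s_1,t_1)=(0,1)$ and $(s_2,t_2)=(3/2,3/2)$. In the original coordinates the new facilities are at $(1/2,-1/2)$ and $(3/2,0)$.
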